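\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\Lb{\mathbb L}
\def\Mc{\mathcal M}
\def\Xc{\mathcal X}
\def\Sbf{\mathbf S}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\Leb{{\rm Leb}}
\def\conv{{\rm conv}}
\def\supp{{\rm supp}}
\def\no{\noindent}
\def\ep{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}

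\title{The strong monotonicity principle for multi-dimensional martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider martingale optimal transport on $\R^d$ with an absolutely continuous target measure and a cost which is Lipschitz in the second variable. We prove that there is a Borel set such that a martingale coupling is optimal if and only if it is concentrated on this set. The result holds in every dimension, without irreducibility, dual attainment, or additional set-theoretic axioms. In contrast with the one-dimensional theorem of Beiglb\"ock, Nutz \& Touzi, both hypotheses are needed. Every non-trivial continuous cost in the plane admits discrete marginals for which the maximizer and the minimizer are distinct equivalent measures, and the Lipschitz condition cannot be replaced by any weaker modulus of continuity. We also show that a polynomial cost and a uniform target may admit no integrable dual optimizer. This settles the conjectures of De March on strong monotonicity and on integrability.
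\end{abstract}

\section{Introduction}

Martingale optimal transport computes the extreme prices of a derivative over all martingale models with given marginals. It originates in the work of Hobson \cite{Ho} on robust hedging. The discrete-time problem is due to Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHLP}, and its continuous-time counterpart to Galichon, Henry-Labord\`ere \& Touzi \cite{GHLT}.

Let $\mu,\nu$ be probability measures on $\R^d$ in convex order. By Strassen \cite{St}, the set $\Mc(\mu,\nu)$ of their martingale couplings is non-empty, and the problem is to maximize the expectation $\P[c]$ of a cost $c$ over this set. A basic question is whether optimality is decided by the set on which a coupling lives. In standard optimal transport with a finite cost the answer is positive, see Schachermayer \& Teichmann \cite{ST}, and Beiglb\"ock, Goldstern, Maresch \& Schachermayer \cite{BGMS}. For martingales on the line, Beiglb\"ock \& Juillet \cite{BJ} found the right notion of a monotone set. Beiglb\"ock, Nutz \& Touzi \cite[Corollary 7.8]{BNT} then proved that, for $d=1$ and every Borel cost $c\ge0$ with finite value, there is a Borel set $\Gamma$ such that
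\begin{equation}\label{eq:SM}
\P\in\Mc(\mu,\nu)\mbox{ is optimal}\quad\Longleftrightarrow\quad\P[\Gamma]=1.
\end{equation}
We call \eqref{eq:SM} the \emph{strong monotonicity principle}.

In higher dimension, optimizers are known to live on monotone sets, see Zaev \cite{Za}. The geometry of these sets was studied by Ghoussoub, Kim \& Lim \cite{GKL}. De March \cite[Theorem 3.8]{DM} obtained one set carrying all optimizers from his quasi-sure duality, which is built on the irreducible paving of De March \& Touzi \cite{DMT}. He observed in \cite[Remark 3.9]{DM} that \eqref{eq:SM} follows if a dual optimizer has the same expectation under all martingale couplings, for instance if it is integrable. On the line, Beiglb\"ock, Lim \& Ob{\l}\'oj \cite{BLO} proved integrability for $C^2$ costs and compactly supported marginals. In \cite[Section 4.1]{DM}, De March expressed the belief that in this setting integrability may extend to higher dimension, and that strong monotonicity holds. We read the latter statement as \eqref{eq:SM}. Recently, Beiglb\"ock, Hasenbichler \& Pammer \cite{BHP} found a serious obstacle: for $d\ge2$, the Jensen gap of a non-integrable convex function may depend on the martingale coupling. They deduced that a Bass martingale need not solve the martingale Benamou--Brenier problem.

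Our main result is that \eqref{eq:SM} nevertheless holds in every dimension, as soon as $\nu$ is absolutely continuous and $c$ is Lipschitz in the second variable. No further condition is imposed on $\mu$, and the irreducible paving may have a continuum of components of any dimension. We also show that \eqref{eq:SM} fails in the plane if either hypothesis is removed, and that the integrability conjecture fails even if both hold. In particular, the main result cannot be obtained through integrable dual optimizers.

The proof works directly with a minimizing sequence of hedges. In standard transport, non-integrable potentials are handled by truncating their values \cite{ST,BGMS}. In martingale transport, the dual variable attached to a starting point $x$ is an affine function, and truncating its values destroys the martingale identity. We truncate its $d+1$ \emph{coefficients} instead. This succeeds if two starting points which send mass to the same $y$ have affine functions with comparable slopes, in the directions along which mass can move. We prove such a bound for all $y$ outside a set of small Lebesgue measure, uniformly over all hedges.

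This estimate rests on a version of the economic cap covering of Ewald, Larman \& Rogers \cite{ELR} and B\'ar\'any \& Larman \cite{BL}. It shows that the sections of an arbitrary convex function satisfy, outside a small set, the engulfing property familiar from the Monge--Amp\`ere equation \cite{GH}. See Caravenna \& Daneri \cite{CD} for related results on the faces of one convex function. To compare two couplings, we run one forward and the other backward and apply the ergodic theorem, an idea borrowed from Beiglb\"ock \cite{Be}.

The plan is the following. Section \ref{sect:contact} introduces the standing assumption and the contact sets. Section \ref{sect:main} states the main results. Section \ref{sect:examples} gives two examples with a polynomial cost and a uniform target. The positive results are proved in Section \ref{sect:proofs}, and their sharpness in Section \ref{sect:sharp}.

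\medskip
\no{\bf Notation}\quad We write $\Omega:=\R^d\times\R^d$, with coordinate maps $X$ and $Y$. For $\varphi,\psi:\R^d\to\R$ and $h:\R^d\to\R^d$, we set
$$\varphi\oplus\psi:=\varphi(X)+\psi(Y),\qquad h^\otimes:=h(X)\cdot(Y-X).$$
The integral of $f$ against a measure $m$ is $m[f]$, and $\Leb$ is the Lebesgue measure. The Jordan decomposition of a signed measure is $z=z^+-z^-$, and $|z|:=z^++z^-$. The closed Euclidean ball of radius $r$ centered at $0$ is $B_r$. A convex body is a compact convex set with non-empty interior. A sequence of random variables is called tight if it is bounded in probability.

\section{Superhedges and contact sets}\label{sect:contact}

\subsection{Preliminaries}

We fix probability measures $\mu\preceq\nu$ in convex order on $\R^d$, with finite first moments. The set $\Mc(\mu,\nu)$ consists of the probability measures $\P$ on $\Omega$ with marginals $\mu,\nu$ such that $\P[Y|X]=X$. We set
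$$\Sbf_{\mu,\nu}(c):=\sup_{\P\in\Mc(\mu,\nu)}\P[c],$$
and call $\P$ optimal if it attains this supremum.

A competitor of a finitely supported measure on $\Omega$ is a measure with the same marginals and the same conditional mean of $Y$ given $X$. A set $\Gamma\subset\Omega$ is \emph{$c$-martingale monotone} if $\alpha'[c]\le\alpha[c]$ whenever $\alpha$ is finitely supported in $\Gamma$ and $\alpha'$ is a competitor of $\alpha$.

\begin{Assumption}\label{ass}
{\rm (i)} $\nu\ll\Leb$.

\no{\rm (ii)} The cost $c:\Omega\to\R$ is continuous, and there are $p\ge1$ and $L>0$ such that $\nu$ has a finite moment of order $p$ and, for all $x,y,y'\in\R^d$,
\begin{align*}
|c(x,y)|&\le L(1+|x|+|y|)^p,\\
|c(x,y)-c(x,y')|&\le L(1+|x|+|y|+|y'|)^{p-1}|y-y'|.
\end{align*}
\end{Assumption}

By the convex order, $\mu$ also has a finite moment of order $p$. Condition (ii) covers all Lipschitz costs under first moments, and the costs $\pm|x-y|^p$ under moments of order $p$.

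\subsection{Asymptotic contact sets}

\begin{Definition}
{\rm (i)} A superhedge is a triple $(\varphi,\psi,h)$ of finite Borel maps whose surplus
$$s:=\varphi\oplus\psi+h^\otimes-c$$
is non-negative on $\Omega$. No integrability is required.

\no{\rm (ii)} The asymptotic contact set of a sequence of superhedges with surpluses $(s_n)_{n\ge1}$ is the Borel set $\{\lim_n s_n=0\}$.

\no{\rm (iii)} A sequence of superhedges is minimizing if $\varphi_n\in\Lb^1(\mu)$, $\psi_n\in\Lb^1(\nu)$, each $h_n$ is bounded, and $\mu[\varphi_n]+\nu[\psi_n]\to\Sbf_{\mu,\nu}(c)$.
\end{Definition}

The only duality result that we need is the following. It is Proposition 1.6 and Theorem 2.1 of Zaev \cite{Za}, applied to the linear constraints $h^\otimes$ with $h$ bounded and continuous.

\begin{Proposition}\label{prop:zaev}
Under Assumption \ref{ass} {\rm (ii)}, an optimal coupling and a minimizing sequence exist.
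\end{Proposition}

\begin{Remark}\label{rmk:monotone}
Every asymptotic contact set is $c$-martingale monotone, as in the proof of \cite[Theorem 3.6]{Za}. Indeed, if $\alpha$ is finitely supported in this set and $\alpha'$ is a competitor, then
$$\alpha'[c]\le\alpha'[c+s_n]=\alpha[c+s_n]\longrightarrow\alpha[c].$$
\end{Remark}

\section{Main results}\label{sect:main}

\subsection{The strong monotonicity principle}

\begin{Theorem}\label{thm:main}
Let $d\ge1$, and let Assumption \ref{ass} hold.

\no{\rm (i)} There is a Borel $c$-martingale monotone set $\Gamma\subset\Omega$ such that $\P\in\Mc(\mu,\nu)$ is optimal if and only if $\P[\Gamma]=1$.

\no{\rm (ii)} Let $(s_n)$ be the surpluses of any minimizing sequence. Then $\P\in\Mc(\mu,\nu)$ is optimal if and only if $s_n\to0$ in $\P$-probability.
\end{Theorem}

The proof is given in Subsection \ref{subsect:conclusion}. Along a minimizing sequence, $\P[s_n]\to\Sbf_{\mu,\nu}(c)-\P[c]$. Part (ii) therefore says that a surplus which vanishes in probability also vanishes in $\Lb^1$, although no uniform bound on the hedges is available.

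\begin{Corollary}\label{cor:ac}
Under Assumption \ref{ass}, every $\Q\in\Mc(\mu,\nu)$ which is absolutely continuous with respect to an optimal coupling is optimal.
\end{Corollary}

\begin{Remark}
If the marginals are compactly supported and $\nu\ll\Leb$, then part (i) and the corollary hold for every locally Lipschitz cost, in particular for every $C^2$ cost. It suffices to multiply $c$ by a smooth cutoff equal to $1$ on $\supp\,\mu\times\supp\,\nu$, and to intersect $\Gamma$ with this product.
\end{Remark}

\subsection{Invariance of the cost on a contact set}

Theorem \ref{thm:main} is deduced from the next statement, which involves neither optimality nor integrability of the hedges.

\begin{Theorem}\label{thm:invariance}
Let Assumption \ref{ass} hold, let $(s_n)$ be the surpluses of an arbitrary sequence of superhedges, and let $\P,\Q\in\Mc(\mu,\nu)$. If $s_n\to0$ in probability under both $\P$ and $\Q$, then $\P[c]=\Q[c]$.
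\end{Theorem}

The proof occupies Section \ref{sect:proofs}.

\subsection{On Assumption \ref{ass}}

On the line, \eqref{eq:SM} requires no regularity of $\nu$ or of $c$. The next two results show that the situation changes in the plane. We call $c$ \emph{trivial} if $c(x,\cdot)-c(x',\cdot)$ is affine for all $x,x'$, that is, if $c$ has the form $\varphi\oplus\psi+h^\otimes$.

\begin{Theorem}\label{thm:discrete}
Let $d=2$, and let $c$ be any non-trivial continuous cost. There are compactly supported discrete measures $\mu\preceq\nu$ such that $\Mc(\mu,\nu)$ is a segment $[\P^0,\P^1]$ of mutually equivalent measures, and $\P^0[c]\ne\P^1[c]$.
\end{Theorem}

Thus the unique maximizer and the unique minimizer have the same null sets, and no set $\Gamma$ can separate them. Smoothness of the cost and compactness of the supports are not sufficient for \eqref{eq:SM}.

\begin{Theorem}\label{thm:holder}
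Let $d\ge2$, and let $\omega:\R_+\to\R_+$ be non-decreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There are compactly supported $\mu\preceq\nu$ with $\nu\ll\Leb$, a bounded cost with modulus of continuity $\omega$, and equivalent measures $\P^0,\P^1\in\Mc(\mu,\nu)$ such that $\P^1$ is optimal and $\P^0$ is not.
\end{Theorem}

These two theorems are proved in Section \ref{sect:sharp}.

\section{Examples}\label{sect:examples}

In this section $d=2$, the measure $\nu$ is uniform on a rectangle, and
$$c(x,y):=x_2\,y_1^2.$$
Assumption \ref{ass} therefore holds. We partition the rectangle, up to a null set, into cells $(C_n)_{n\ge0}$ with distinct barycenters $m_n$, and we set
\begin{equation}\label{eq:cells}
\mu:=\sum_{n\ge0}\nu[C_n]\,\delta_{m_n},\qquad\P:=\sum_{n\ge0}\delta_{m_n}\otimes\nu|_{C_n}\in\Mc(\mu,\nu).
\end{equation}
The second coordinate of $m_n$ is denoted by $\xi_n$, and $\Delta_n:=\xi_n-\xi_{n-1}$.

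\subsection{Integrability failing in higher dimension}

\begin{Example}\label{ex:integrability}
We construct marginals for which no triple $(\varphi,\psi,h)$ with $\varphi\in\Lb^1(\mu)$ and $\psi\in\Lb^1(\nu)$ satisfies
\begin{equation}\label{eq:qs}
\mu[\varphi]+\nu[\psi]=\Sbf_{\mu,\nu}(c),\qquad\varphi\oplus\psi+h^\otimes\ge c,\ \ \Q\mbox{-a.s. for all }\Q\in\Mc(\mu,\nu).
\end{equation}
On $[-1,1]\times[0,1]$, let $t_n:=1-2^{-n}$, and
$$g_n(y):=y_1^2+16^n(y_2-t_n),\qquad C_0:=\{g_1<0\},\qquad C_n:=\{g_{n+1}<0<g_n\},\quad n\ge1.$$
Considering the midpoints of vertical slices, we get $\xi_n\le\frac12(t_n+t_{n+1})$ for $n\ge0$, and $\xi_n\ge\frac12(t_n+t_{n+1})-16^{-n}$ for $n\ge1$. Hence $\Delta_n\ge2^{-n-1}$. For $\Q\in\Mc(\mu,\nu)$,
$$\Q[c]=\xi_0\,\nu[y_1^2]+\sum_{n\ge1}\Delta_n\,\Q\big[\one_{\{X_2\ge\xi_n\}}Y_1^2\big].$$
By the martingale property, replacing $Y_1^2$ with $g_n(Y)$ changes the $n$-th term by a constant independent of $\Q$. Moreover, $\Q[\one_{\{X_2\ge\xi_n\}}g_n(Y)]\le\nu[g_n^+]$, with equality for $\Q=\P$. So $\P$ maximizes every term, and is optimal.

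Suppose that \eqref{eq:qs} holds. The negative part of $h^\otimes$ is then $\P$-integrable, so $\P[h^\otimes]=0$, and the inequality in \eqref{eq:qs} is an equality $\P$-a.s. Thus $\psi=\ell_n+\xi_ny_1^2$ a.e.\ on $C_n$, where $\ell_n(y):=-\varphi(m_n)-h(m_n)\cdot(y-m_n)$.

The point $(0,t_n-\frac12 16^{-n})$ is interior to both $\conv\,C_{n-1}$ and $\conv\,C_n$. By exponential tilting, it is the barycenter of probability measures $\alpha$ on $C_{n-1}$ and $\alpha'$ on $C_n$ with bounded positive densities. For small $\eps>0$,
$$\P+\eps(\delta_{m_n}-\delta_{m_{n-1}})\otimes(\alpha-\alpha')\in\Mc(\mu,\nu).$$
Applying \eqref{eq:qs} to this coupling shows that the polynomial $\ell_n-\ell_{n-1}+\Delta_ny_1^2$ is non-negative on $C_n$ and non-positive on $C_{n-1}$. It therefore vanishes on the parabolic arc $\{g_n=0\}$. Its difference with $\Delta_ng_n$ is affine and vanishes on this arc, so it equals $\Delta_ng_n$. It follows that
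$$\psi=\ell_0+\xi_0y_1^2+\sum_{n\ge1}\Delta_ng_n^+,\qquad\nu\mbox{-a.s.}$$
But $\Delta_n\nu[g_n^+]\ge2^{-n-1}\cdot16^n\cdot\frac12 4^{-n}=2^{n-2}$, which contradicts $\psi\in\Lb^1(\nu)$.
\end{Example}

\subsection{A monotone coupling which is not optimal}

The set $\Gamma$ of Theorem \ref{thm:main} depends on the marginals. The next example shows that it cannot be replaced by an arbitrary monotone set. It repeats infinitely often the T-shaped junction of \cite[Example 4.1]{DM}. For the martingale Benamou--Brenier cost, monotone couplings which are not optimal were found in \cite{BHP}.

\begin{Example}\label{ex:monotone}
On $[-1,1]\times[0,3]$, let
$$\ell_n(a):=3^{-n}\big(1+(-1)^na\big),\qquad u_n:=\max(\ell_n,\ell_{n+1}),\qquad u_{-1}:=3,$$
and $C_n:=\{u_n(y_1)<y_2<u_{n-1}(y_1)\}$ for $n\ge0$.

We first check that $\bigcup_n\{m_n\}\times C_n$ is martingale monotone for every cost. Let $\alpha$ be finitely supported in this set, let $\alpha'$ be a competitor, and let $n$ be the largest index that occurs. If $n=0$, then $\alpha'=\alpha$. Otherwise, $b(y):=\ell_{n-1}(y_1)-y_2$ is positive on $C_n$ and negative on $C_0,\dots,C_{n-1}$, so that
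$$\alpha'\big[\one_{\{X=m_n\}}b(Y)\big]=\alpha\big[\one_{\{X=m_n\}}b(Y)\big]=\alpha[b^+(Y)]=\alpha'[b^+(Y)].$$
Hence $\{X=m_n\}=\{Y\in C_n\}$, $\alpha'$-a.s., and $\alpha'=\alpha$ on $\{X=m_n\}$. Removing this part and iterating gives $\alpha'=\alpha$.

We now show that the coupling $\P$ of \eqref{eq:cells} is not optimal. Let $J:=[-\frac14,\frac14]$. Let $g$ be equal to $-1$ on $[-1,-\frac12)$, to $-3$ on $(\frac12,1]$, to an affine function on $J$, and to $0$ elsewhere. The affine function is chosen so that $\int g=\int a\,g(a)\,da=0$. Since $u_0=\ell_0$ on $[-\frac12,1]$, we have $\int u_0g=\int(u_0-\ell_0)g=-\frac16$. Let $\tilde g$ vanish outside $J$ and agree on $J$ with the quadratic polynomial which is orthogonal to affine functions, with $\int\tilde g^2=1$ and $\int a^2\tilde g(a)\,da>0$. For small $t>0$ and signs $\sigma_n\in\{-1,1\}$, set
$$r:=\Big(\frac t3-t^2\int g^2\Big)^{1/2},\qquad v_n(a):=3^{-n}\big(u_0+tg+\sigma_nr\tilde g\big)\big((-1)^na\big),\qquad v_{-1}:=3.$$
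As $u_n(a)=3^{-n}u_0((-1)^na)$, the integrals of $v_n$, $av_n$ and $v_n^2$ equal those of $u_n$, $au_n$ and $u_n^2$.

For small $t$ we have $0<v_{n+1}\le v_n<3$. Indeed, $u_0(a)-\frac13u_0(-a)$ is non-negative, and it is at least $\frac13$ for $a\ge-\frac14$. For $a<-\frac14$ we have $g(a)=\frac13g(-a)$ and $\tilde g(a)=\tilde g(-a)=0$. Therefore the cells $C_n':=\{v_n(y_1)<y_2<v_{n-1}(y_1)\}$ partition the rectangle up to a null set, and have the same areas and barycenters as the cells $C_n$. Then $\Q:=\sum_n\delta_{m_n}\otimes\nu|_{C_n'}$ belongs to $\Mc(\mu,\nu)$, and
$$\Q[c]-\P[c]=\frac16\sum_{n\ge0}3^{-n}\Delta_{n+1}\int a^2\big(tg+\sigma_nr\tilde g\big)(a)\,da.$$
The $\Delta_n$ are bounded and not all zero, because $\xi_0>0=\lim_n\xi_n$. Choose the signs so that $\sigma_n\Delta_{n+1}\ge0$. Since $r/t\to\infty$ as $t\to0$, we get $\Q[c]>\P[c]$ for small $t$.
\end{Example}

\section{Proof of the main results}\label{sect:proofs}

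\subsection{Covering the sections of a convex function}

For each convex body $T\subset\R^d$, John's theorem provides an affine bijection $A_T$ such that $B_1\subset U_T:=A_T^{-1}(T)\subset B_d$. For $0<\delta<1$, set $T^\delta:=A_T((1-\delta)U_T)\subset T$. Then $\Leb[T^\delta]=(1-\delta)^d\Leb[T]$, and $(1-\delta)U_T+B_\delta\subset U_T$. If an affine function is non-negative on $U_T$, its slope is thus at most $1/\delta$ times its value at any point of $(1-\delta)U_T$. Since $U_T$ has diameter at most $2d$,
\begin{equation}\label{eq:harnack}
\sup_Tb\le\frac{3d}\delta\,b(y),\quad\mbox{for all }y\in T^\delta\mbox{ and all affine }b\mbox{ with }b\ge0\mbox{ on }T.
\end{equation}

The next lemma is a form of the cap covering theorem of \cite{ELR,BL}. We prove it in the version that we need.

\begin{Lemma}\label{lemma:cover}
There is a constant $C_d\ge1$ with the following property. Let $f:\R^d\to\R$ be convex and let $B$ be a convex body. There are at most countably many convex bodies $T_i\subset B$ such that $\sum_i\Leb[T_i]\le C_d\Leb[B]$ and such that, for every affine $a\le f$, there is an index $i$ with
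$$\{y\in B:(f-a)(y)\le1\}\subset T_i\subset\{f-a\le C_d\},$$
provided that the set on the left is non-empty.
\end{Lemma}

\no{\bf Proof.}
Write $S_t(a):=\{y\in B:(f-a)(y)\le t\}$, and consider only affine $a\le f$ with $S_1(a)\neq\emptyset$. By continuity of $f$, $S_2(a)$ is a convex body. Call $S_2(a)^{1/2}$ the core of $a$. Choose a maximal family $(a_i)$ with pairwise disjoint cores. It is at most countable, since cores have positive volume. Set $t:=24d$ and $T_i:=S_t(a_i)$.

Fix $y_i\in S_1(a_i)$. By convexity,
\begin{equation}\label{eq:contract}
y':=y_i+\frac{y-y_i}t\in S_2(a_i),\quad\mbox{for all }y\in T_i.
\end{equation}
So $\Leb[T_i]$ is at most $(2t)^d$ times the volume of the core of $a_i$, and $\sum_i\Leb[T_i]\le(2t)^d\Leb[B]$.

Given $a$, maximality yields an index $i$ and a point $\bar y$ in the cores of both $a$ and $a_i$. The affine function $b:=a-a_i+2$ satisfies $b\ge f-a_i\ge0$ on $S_2(a)$, and $b(\bar y)\le(f-a_i)(\bar y)+2\le4$. By \eqref{eq:harnack}, $f-a_i\le t$ on $S_2(a)$. In particular, $S_1(a)\subset T_i$.

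By symmetry, $f-a\le t$ on $S_2(a_i)$, so that $e:=a_i-a$ takes values in $[-2,t]$ there. For $y\in T_i$, \eqref{eq:contract} gives $e(y)=te(y')-(t-1)e(y_i)\le t^2+2t$. Hence $f-a\le t^2+3t$ on $T_i$, and we may take $C_d:=(2t)^{d+1}$.
\ep

We also need a uniform version of Rademacher's theorem.

\begin{Lemma}\label{lemma:kink}
Fix $\Lambda,r,\eta>0$. For a $\Lambda$-Lipschitz $F:\R^d\to\R$ and $\eps\ge0$, let $E(F,\eps)$ be the compact set of all $u\in B_d$ such that, for some $e\in B_{2d}$,
$$F(u+te)+F(u-te)-2F(u)\ge\eta t-2\eps,\quad\mbox{for all }t\in[0,r].$$
Then $\sup_F\Leb[E(F,\eps)]\to0$ as $\eps\to0$.
\end{Lemma}

\no{\bf Proof.}
Suppose that $\Leb[E(F_k,\eps_k)]\ge\gamma>0$ with $\eps_k\to0$. After subtracting constants and extracting a subsequence, $F_k\to F$ locally uniformly. For each $\eps>0$, we have $E(F_k,\eps_k)\subset E(F,\eps)$ for large $k$. By compactness of $B_{2d}$, the sets $E(F,\eps)$ decrease to $E(F,0)$ as $\eps\downarrow0$. Thus $\Leb[E(F,0)]\ge\gamma$. But the Lipschitz function $F$ is differentiable at no point of $E(F,0)$, a contradiction.
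\ep

\subsection{A uniform estimate on superhedges}

Assumption \ref{ass} is in force until the end of this section. Choose a constant multiple $w$ of $1+|\cdot|^p$ such that $|c|\le w\oplus w$. With a superhedge $(\varphi,\psi,h)$ we associate the affine functions
$$a_x(y):=-\varphi(x)-h(x)\cdot(y-x)-w(x),\qquad x\in\R^d,$$
so that its surplus is
\begin{equation}\label{eq:surplus}
s(x,y)=\psi(y)-a_x(y)-w(x)-c(x,y).
\end{equation}
As $s\ge0$, the convex function $f:=\sup_xa_x$ satisfies $f\le\psi+w$, and is finite. The functions $g_x:=f-a_x$ are convex, and
\begin{equation}\label{eq:gbound}
0\le g_x(y)\le s(x,y)+2w(x)+2w(y).
\end{equation}
We set
$$S_x^K:=\{y\in B_K:g_x(y)\le K\},\qquad\lambda(x,x',y):=2L\big(2+|x|+|x'|+2|y|\big)^{p-1}.$$

\begin{Proposition}\label{prop:key}
Let $K\ge1$ and $\eta>0$. There are $M<\infty$ and $\eps>0$, depending only on $K,\eta,d,L,p$, with the following property. For every superhedge there is a Borel set $N$ with $\Leb[N]\le\eta$ such that, for all $x,x'\in B_K$ and $y\in(S^K_x\cap S^K_{x'})\setminus N$:

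\no{\rm (i)} $g_{x'}\le M$ on $S_x^K$;

\no{\rm (ii)} if $s(x,y)\le\eps$ and $s(x',y)\le\eps$, then
$$\big|(h(x)-h(x'))\cdot v\big|\le\lambda(x,x',y)\,|v|+\eta,\quad\mbox{for all }v\in S^K_x-S^K_x.$$
\end{Proposition}

\no{\bf Proof.}

\step{1} We fix the constants. Choose $\delta\in(0,1)$ with $d\delta\,C_d\Leb[B_K]\le\eta/2$, and set
$$M:=\frac{3d(C_d+1)K}\delta,\qquad\Lambda:=M+KL(1+3K)^{p-1},\qquad r:=\min\Big(\frac\delta{2d},\frac1{2K}\Big).$$
By Lemma \ref{lemma:kink}, choose $\eps>0$ such that, for all $\Lambda$-Lipschitz $F$,
$$C_d\Leb[B_K]\,\frac{\Leb[E(F,\eps)]}{\Leb[B_1]}\le\frac\eta2.$$

\step{2} We define $N$. Let $(T_i)$ be given by Lemma \ref{lemma:cover} for $f/K$ and $B_K$, and write $A_i,U_i$ for $A_{T_i},U_{T_i}$. Let
$$\Xc_i:=\{\xi\in B_K:g_\xi\le M\mbox{ on }T_i\}.$$
Discard the indices with $\Xc_i=\emptyset$, and fix $\xi_i\in\Xc_i$ for the others. For $\xi\in\Xc_i$ and $u\in U_i$, set
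$$G_{i,\xi}(u):=(a_\xi-a_{\xi_i})(A_iu)+w(\xi)+c(\xi,A_iu),\qquad F_i:=\sup_{\xi\in\Xc_i}G_{i,\xi}.$$
The first term of $G_{i,\xi}$ is affine. It equals $(g_{\xi_i}-g_\xi)(A_iu)$, so it is bounded by $M$ in absolute value on $U_i\supset B_1$, and is $M$-Lipschitz. The linear part of $A_i$ has norm at most $K$, since $A_i(B_1)\subset B_K$. Hence each $G_{i,\xi}$ is $\Lambda$-Lipschitz on $U_i$. By \eqref{eq:surplus},
\begin{equation}\label{eq:touch}
G_{i,\xi}(u)\le F_i(u)\le(\psi-a_{\xi_i})(A_iu)=G_{i,\xi}(u)+s(\xi,A_iu).
\end{equation}
So $F_i$ is finite and $\Lambda$-Lipschitz on $U_i$. We extend it to a $\Lambda$-Lipschitz function on $\R^d$, and define
$$N:=\bigcup_i\Big((T_i\setminus T_i^\delta)\cup A_i\big(E(F_i,\eps)\big)\Big).$$
We have $\Leb[T_i\setminus T_i^\delta]\le d\delta\,\Leb[T_i]$, and the Jacobian of $A_i$ is at most $\Leb[T_i]/\Leb[B_1]$. Step 1 gives $\Leb[N]\le\eta$.

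\step{3} We prove (i). Let $x,x',y$ be as in the statement. Choose $i$ with $S_x^K\subset T_i$ and $g_x\le C_dK$ on $T_i$. Then $x\in\Xc_i$, and $y\in T_i^\delta$ because $y\notin N$. The affine function
$$b:=a_x-a_{x'}+C_dK=g_{x'}-g_x+C_dK$$
satisfies $b\ge g_{x'}\ge0$ on $T_i$, and $b(y)\le(C_d+1)K$. By \eqref{eq:harnack}, $g_{x'}\le M$ on $T_i$. This proves (i), and shows that $x'\in\Xc_i$.

\step{4} We prove (ii). Write $y=A_iu$ with $u\in(1-\delta)U_i$. Since $v\in T_i-T_i$, we have $|v|\le2K$, and $v$ is the image of some $e\in B_{2d}$ under the linear part of $A_i$. For $0\le t\le r$, we have $u\pm te\in U_i$ and $|tv|\le1$. By \eqref{eq:touch}, the identity $\nabla a_\xi=-h(\xi)$, and Assumption \ref{ass} (ii),
\begin{align*}
&F_i(u+te)+F_i(u-te)-2F_i(u)\\
&\qquad\ge G_{i,x'}(u+te)-G_{i,x'}(u)+G_{i,x}(u-te)-G_{i,x}(u)-2\eps\\
&\qquad\ge t\big((h(x)-h(x'))\cdot v-\lambda(x,x',y)|v|\big)-2\eps.
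\end{align*}
As $u\notin E(F_i,\eps)$, the coefficient of $t$ is less than $\eta$. The same argument applies to $-v$.
\ep

\subsection{The stationary chain of two couplings}

Let $\P,\Q\in\Mc(\mu,\nu)$. Consider the Markov chain $X_0,Y_0,X_1,Y_1,\dots$ defined as follows. The point $X_0$ has law $\mu$, the point $Y_j$ is drawn from the conditional law of $Y$ given $X=X_j$ under $\P$, and $X_{j+1}$ is drawn from the conditional law of $X$ given $Y=Y_j$ under $\Q$. The sequence $(X_j,Y_j)_{j\ge0}$ is stationary, and
\begin{equation}\label{eq:laws}
(X_j,Y_j)\sim\P,\qquad(X_{j+1},Y_j)\sim\Q.
\end{equation}
We denote its expectation by $\E$ and its shift by $\vartheta$. By Birkhoff's theorem, the limit
$$Z:=\lim_{k\to\infty}\frac1k\sum_{j<k}Y_j$$
exists a.s. Let $V$ be the linear span of $\{Y_j-Z:j\ge0\}$, and let $\Pi$ be the orthogonal projection onto $V$.

\begin{Lemma}\label{lemma:chain}
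{\rm (i)} There are Borel maps $z$ and $\pi$ on $\R^d$ such that $Z=z(X_0)=z(X_1)$ and $\Pi=\pi(X_0)=\pi(X_1)$, a.s.

\no{\rm (ii)} There is an a.s.\ finite random integer $k\ge1$ such that
$$Z+(V\cap B_{1/k})\subset\conv(Y_0,\dots,Y_k).$$
\end{Lemma}

\no{\bf Proof.}
(i) Clearly $Z\circ\vartheta=Z$, and thus $V\circ\vartheta\subset V$. The dimensions of these two spaces have the same law, so $\Pi\circ\vartheta=\Pi$ a.s. Now let $H$ be any bounded random variable with $H\circ\vartheta=H$ a.s., and write $\E[H|X_0]=\chi(X_0)$. By the Markov property,
$$\chi(X_j)=\E[H|X_0,Y_0,\dots,X_j]\longrightarrow H\quad\mbox{in }\Lb^1.$$
By stationarity, $\E|\chi(X_j)-H|$ does not depend on $j$. Hence $H=\chi(X_j)$ a.s.\ for all $j$. We apply this to the arctangents of the entries of $Z$ and $\Pi$.

(ii) The asymptotic frequency of visits of $(Y_j)$ to an open ball $O$ is the conditional probability of $\{Y_j\in O\}$ given the invariant $\sigma$-field, for any $j$. It is a.s.\ positive on $\{Y_j\in O\}$. So, almost surely, every open ball with rational center and radius which is visited once is visited with positive frequency.

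Fix such a path. If $V=\{0\}$, there is nothing to prove. Otherwise, suppose that $0$ is not interior to $\conv\{Y_j-Z:j\ge0\}$ in $V$. Then some $e\in V\setminus\{0\}$ satisfies $e\cdot(Y_j-Z)\ge0$ for all $j$. By the definition of $V$, the inequality is strict for some $j$. Therefore $e\cdot(Y_j-Z)$ exceeds a positive constant with positive frequency, which contradicts the definition of $Z$. So this convex hull contains a simplex which is a neighborhood of $0$ in $V$. Its vertices involve only finitely many $Y_j$, and we let $k$ be the smallest integer with the required property.
\ep

\subsection{Truncation of the coefficients}\label{subsect:conclusion}

\no{\bf Proof of Theorem \ref{thm:invariance}}\quad
Let $a_x^n$, $f_n$ and $g_x^n$ be the functions associated with the $n$-th superhedge $(\varphi_n,\psi_n,h_n)$. We use the chain of the previous subsection, and write $\lambda:=\lambda(X_0,X_1,Y_0)$. By \eqref{eq:laws}, both $s_n(X_0,Y_0)$ and $s_n(X_1,Y_0)$ tend to $0$ in probability. By \eqref{eq:gbound},
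\begin{equation}\label{eq:tight0}
\big(g^n_{X_0}(Y_0)\big)_n\quad\mbox{and}\quad\big(g^n_{X_1}(Y_0)\big)_n\quad\mbox{are tight.}
\end{equation}
Since $\nu\ll\Leb$, for each $\alpha>0$ there is $\eta_\alpha>0$ such that $\Leb[N]\le\eta_\alpha$ implies $\nu[N]\le\alpha$. This is the only use of Assumption \ref{ass} (i).

\step{1} We prove by induction on $j$ that $(g^n_{X_0}(Y_j))_n$ is tight. The case $j=0$ is \eqref{eq:tight0}. If the claim holds for $j$, then $(g^n_{X_1}(Y_{j+1}))_n$ is tight by stationarity. Given $\alpha>0$, choose $K$ such that for every $n$, with probability at least $1-\alpha$,
$$X_0,X_1,Y_0,Y_{j+1}\in B_K,\qquad\max\big(g^n_{X_0}(Y_0),\,g^n_{X_1}(Y_0),\,g^n_{X_1}(Y_{j+1})\big)\le K.$$
Apply Proposition \ref{prop:key} (i) to the $n$-th superhedge, with $\eta=\eta_\alpha$ and $(x,x',y)=(X_1,X_0,Y_0)$. The exceptional set is deterministic, and $Y_0$ falls into it with probability at most $\alpha$. So $g^n_{X_0}(Y_{j+1})\le M$ with probability at least $1-2\alpha$, where $M$ does not depend on $n$. This completes the induction.

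With the random integer $k$ of Lemma \ref{lemma:chain}, convexity now shows that
$$R_n:=\sup_{v\in V\cap B_{1/k}}g^n_{X_0}(Z+v)\le\max_{j\le k}g^n_{X_0}(Y_j)$$
is tight.

\step{2} We prove that
\begin{equation}\label{eq:slope}
\Big(\big|\Pi\big(h_n(X_0)-h_n(X_1)\big)\big|-\lambda\Big)^+\longrightarrow0\quad\mbox{in probability.}
\end{equation}
Given $\alpha>0$, choose $K$ such that for every $n$, with probability at least $1-\alpha$, all of
$$|X_0|,\quad|X_1|,\quad|Y_0|,\quad|Z|+1,\quad k,\quad R_n,\quad g^n_{X_0}(Y_0),\quad g^n_{X_1}(Y_0)$$
are at most $K$. On this event, the section $S^K_{X_0}$ of the $n$-th superhedge contains $Z+(V\cap B_{1/K})$. Apply Proposition \ref{prop:key} (ii) with $\eta=\min(\eta_\alpha,\alpha/K)$, with $(x,x',y)=(X_0,X_1,Y_0)$, and with all $v\in V\cap B_{1/K}$. As $\eps$ does not depend on $n$, the condition on the two surpluses holds with probability $1-o(1)$. We obtain $|\Pi(h_n(X_0)-h_n(X_1))|\le\lambda+\alpha$ with probability at least $1-2\alpha-o(1)$, and \eqref{eq:slope} follows.

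\step{3} We normalize the affine functions $a^n_x$. Let $\ell^n_\zeta$ be the affine function supporting $f_n$ at $\zeta$ whose slope has minimal norm. It is Borel in $\zeta$. With the maps of Lemma \ref{lemma:chain} (i), define a Borel map $\beta_n:\R^d\to\R\times\R^d$ by
$$\beta_n(x)\cdot(1,y):=\big(a^n_x-\ell^n_{z(x)}\big)\big(z(x)+\pi(x)(y-z(x))\big),\quad\mbox{for all }y\in\R^d.$$
The affine function $b:=\ell^n_Z-a^n_{X_0}$ satisfies $b\le g^n_{X_0}$, with equality at $Z$. Thus $0\le b(Z)\le R_n$ and $|\Pi\nabla b|\le kR_n$. It follows that $(\beta_n(X_0))_n$ is tight. So is $(\beta_n(X_1))_n$, since $X_1$ has the same law as $X_0$.

Write $\beta_n(X_1)-\beta_n(X_0)=(\gamma_n,q_n)\in\R\times\R^d$. The supporting function cancels in this difference, because $z$ and $\pi$ take the same values at $X_0$ and $X_1$. Therefore
\begin{equation}\label{eq:qn}
q_n=\Pi\big(h_n(X_0)-h_n(X_1)\big).
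\end{equation}
Moreover $Y_0\in Z+V$, so that $D_n:=\gamma_n+q_n\cdot Y_0$ equals $(a^n_{X_1}-a^n_{X_0})(Y_0)$. By \eqref{eq:surplus},
\begin{equation}\label{eq:D}
D_n\longrightarrow D:=c(X_0,Y_0)+w(X_0)-c(X_1,Y_0)-w(X_1)\quad\mbox{in probability.}
\end{equation}
The variable $D$ is integrable, and $\E[D]=\P[c]-\Q[c]$.

\step{4} It remains to prove that $\E[D]=0$. For $T>0$, let $\tau_T$ truncate each coordinate of $\R\times\R^d$ to $[-T,T]$, and set
$$D_{n,T}:=\big(\tau_T\beta_n(X_1)-\tau_T\beta_n(X_0)\big)\cdot(1,Y_0).$$
Since $\P$ and $\Q$ are martingale couplings, $\E[Y_0|X_0]=X_0$ and $\E[Y_0|X_1]=X_1$. As $X_0$ and $X_1$ have the same law,
\begin{equation}\label{eq:zero}
\E[D_{n,T}]=0.
\end{equation}
Truncation contracts each coordinate, so
$$|D_{n,T}|\le|\gamma_n|+|q_n||Y_0|\le|D_n|+2|q_n||Y_0|.$$
Let $W:=|D|+2\lambda|Y_0|$, which is integrable by the moment assumption. By \eqref{eq:slope}, \eqref{eq:qn} and \eqref{eq:D}, we have $(|D_{n,T}|-W)^+\to0$ in probability as $n\to\infty$.

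Let $A_{n,T}$ be the event that all coordinates of $\beta_n(X_0)$ and $\beta_n(X_1)$ lie in $[-T,T]$. On this event $D_{n,T}=D_n$, so $(D_{n,T}-D)\one_{A_{n,T}}\to0$ in probability. For fixed $T$, both convergences hold in $\Lb^1$, because $|D_{n,T}|\le2T(1+\sqrt d\,|Y_0|)$. By \eqref{eq:zero},
$$|\E[D]|\le\limsup_{n\to\infty}\E|D-D_{n,T}|\le2\sup_n\E\big[W\one_{A_{n,T}^c}\big].$$
By Step 3, the probability of $A_{n,T}^c$ tends to $0$ as $T\to\infty$, uniformly in $n$. Since $W$ is integrable, $\E[D]=0$.
\ep

\no{\bf Proof of Theorem \ref{thm:main}}\quad
(ii) If $\P$ is optimal, then
$$\P[s_n]=\mu[\varphi_n]+\nu[\psi_n]-\Sbf_{\mu,\nu}(c)\longrightarrow0,$$
so $s_n\to0$ in $\P$-probability. Conversely, assume that $s_n\to0$ in $\P$-probability. By Proposition \ref{prop:zaev} there is an optimal $\Q$, and we have just seen that $s_n\to0$ in $\Q$-probability. Theorem \ref{thm:invariance} gives $\P[c]=\Q[c]$.

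(i) Choose a minimizing sequence with $\mu[\varphi_n]+\nu[\psi_n]\le\Sbf_{\mu,\nu}(c)+2^{-n}$, and let $\Gamma$ be its asymptotic contact set. It is $c$-martingale monotone by Remark \ref{rmk:monotone}. If $\P$ is optimal, then $\P[\sum_ns_n]\le1$, and so $\P[\Gamma]=1$. The converse follows from (ii).
\ep

\section{Sharpness of Assumption \ref{ass}}\label{sect:sharp}

Both constructions use the same signed measures on $\R^2$. Let $(t_n)$ be bounded and strictly increasing, and let $(F_n)$ be an absolutely summable sequence of non-zero numbers with alternating signs. Set
$$o_n:=(t_n,0),\qquad j_n:=(r_n,0),\qquad r_n:=\frac{F_nt_n-F_{n+1}t_{n+1}}{F_n-F_{n+1}}\in(t_n,t_{n+1}).$$
Suppose that the signed measures $e_{n,\sigma}$, $\sigma\in\{-1,1\}$, act on affine functions as $\delta_{o_n}$ does. Then
\begin{equation}\label{eq:z}
z_{n,\sigma}:=\sigma\big(F_{n+1}e_{n+1,\sigma}-F_ne_{n,\sigma}+(F_n-F_{n+1})\delta_{j_n}\big)
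\end{equation}
vanishes on affine functions.

Now let $(z_k)$ be any summable family of signed measures on a bounded set, each vanishing on affine functions, with $\sum_kz_k=0$. Let $(\rho_k)$ be a summable family of non-zero positive measures on this set. The mass and the barycenter $x_k$ of $\theta z_k^++(1-\theta)z_k^-+\rho_k$ do not depend on $\theta$. Hence the measures
\begin{equation}\label{eq:Ptheta}
\P^\theta:=\sum_k\delta_{x_k}\otimes\big(\theta z_k^++(1-\theta)z_k^-+\rho_k\big),\qquad0\le\theta\le1,
\end{equation}
are martingale couplings of common marginals $\mu,\nu$, and
\begin{equation}\label{eq:diff}
\P^1[c]-\P^0[c]=\sum_kz_k[c(x_k,\cdot)].
\end{equation}
We omit the normalization of the total mass, which plays no role.

\subsection{Discrete targets}

\no{\bf Proof of Theorem \ref{thm:discrete}}

\step{1} We construct the marginals. Let $n$ range over $\Z$, take bounded sequences $0<\alpha_n<\beta_n$, and set
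$$e_{n,\sigma}:=\frac{\beta_n\,\delta_{(t_n,\sigma\alpha_n)}-\alpha_n\,\delta_{(t_n,\sigma\beta_n)}}{\beta_n-\alpha_n}.$$
We require $(\alpha_n,\beta_n)=(1,2)$ for $n\notin\{0,1\}$. The measures \eqref{eq:z} sum to zero. For $k=(n,\sigma)$, the support $G_k$ of $z_k$ consists of five points of the half-strip
$$H_k:=\{t_n\le y_1\le t_{n+1},\ \sigma y_2\ge0\}.$$
Choose $\rho_k$ with support exactly $G_k$, and with mass $o(|F_n|)$ as $|n|\to\infty$. Then $x_k$ is interior to $H_k$, so these points are distinct, and the measures \eqref{eq:Ptheta} are mutually equivalent.

\step{2} We show that every $\Q\in\Mc(\mu,\nu)$ has the form \eqref{eq:Ptheta}. The Lipschitz convex function
$$f(y):=|y_2|+\sum_{n\in\Z}2^{-|n|}|y_1-t_n|$$
coincides with its tangent at $x_k$ exactly on $H_k$. Using $\P^0$, we get $\nu[f]=\mu[f]$. Hence $\Q$ sends $x_k$ into $H_k$. The atoms of $\nu$ in $H_k$ are the points of $G_k$. So $\Q-\P^0=\sum_k\delta_{x_k}\otimes q_k$, where $q_k$ is carried by $G_k$ and vanishes on affine functions, and $\sum_kq_k=0$. Each atom of $\nu$ belongs to exactly two of the sets $G_k$. Therefore
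$$q_{n,\sigma}=\sigma\big(\zeta_{n+1,\sigma}-\zeta_{n,\sigma}+\gamma_n\delta_{j_n}\big),$$
with $\gamma_n\in\R$ and with $\zeta_{n,\sigma}$ carried by the two atoms of $e_{n,\sigma}$.

Testing with $y_2$ shows that $\zeta_{n,\sigma}[y_2]$ does not depend on $n$. It tends to $0$, since $\Q$ and $\P^0$ are finite. So it vanishes, and $\zeta_{n,\sigma}=R_{n,\sigma}e_{n,\sigma}$ for some $R_{n,\sigma}\in\R$. Testing with $y_1-r_n$ gives
$$R_{n+1,\sigma}(t_{n+1}-r_n)=R_{n,\sigma}(t_n-r_n).$$
The sequence $(F_n)$ satisfies the same recursion, so $R_{n,\sigma}=\theta_\sigma F_n$. Testing with $1$ gives $\gamma_n=\theta_\sigma(F_n-F_{n+1})$, and thus $\theta_1=\theta_{-1}$. Hence $\Q$ is given by \eqref{eq:Ptheta} with some $\theta\in\R$. Its masses at the two points $(x_{n,\sigma},j_n)$, $\sigma=\pm1$, are
$$\theta|F_n-F_{n+1}|+o(|F_n|)\qquad\mbox{and}\qquad(1-\theta)|F_n-F_{n+1}|+o(|F_n|).$$
They are non-negative for all $n$, which forces $\theta\in[0,1]$.

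\step{3} We adapt the parameters to the cost. Choose $x,x'$ such that $g:=c(x,\cdot)-c(x',\cdot)$ is not affine. We claim that $g$ is not affine on some line disjoint from $[x,x']$. Suppose otherwise, and take coordinates in which this segment lies on the horizontal axis. Horizontal lines and continuity give $g(y)=A(y_2)y_1+A'(y_2)$. Distant vertical lines show that $A$ and $A'$ are affine, and a distant diagonal line shows that $A$ is constant. Then $g$ is affine, a contradiction.

We may therefore choose affine coordinates such that $x,x'\in(0,1)\times(0,\infty)$ and $g(0,\cdot)$ is not affine on $(0,\infty)$. Take $t_0=0$ and $t_1=1$. Take $\beta_0=\beta_1$ larger than the heights of $x$ and $x'$, and so large that $g(0,\cdot)$ is not affine on $(0,\beta_0)$. For $\alpha_1$ and $r_0=|F_1|/(|F_0|+|F_1|)$ small enough, $x$ and $x'$ are interior to the convex hull of $(0,\beta_0)$, $(1,\beta_1)$, $(1,\alpha_1)$ and $j_0$.

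The number $e_{0,1}[g]$ is the value at $0$ of the affine function which interpolates $g(0,\cdot)$ at $\alpha_0$ and $\beta_0$. It is not constant in $\alpha_0\in(0,\beta_0)$, so we may choose $\alpha_0$ with $z_{0,1}[g]\ne0$.

Finally, $x$ is the barycenter of a probability measure $\kappa$ with support $G_{0,1}$. Taking $\rho_{0,1}:=T\kappa-z_{0,1}^-$ with $T$ large gives $x_{0,1}=x$. In the same way we may arrange that $x_{0,1}=x'$. The two resulting values of \eqref{eq:diff} differ by $z_{0,1}[g]$, so one of them is non-zero.
\ep

\subsection{Costs which are not Lipschitz}

\no{\bf Proof of Theorem \ref{thm:holder}}\quad
It suffices to treat $d=2$. For $d>2$, append to $X$ and $Y$ the same independent uniform vector in $[0,1]^{d-2}$, and let the cost ignore the new coordinates. Optimality is preserved, because martingale couplings project to martingale couplings.

\step{1} We build convex functions adapted to \eqref{eq:z}. For $n\ge0$, let $t_n:=1-2^{-n}$ and $F_n:=(-1)^n2^{-n^2}$. We work in $R:=[0,1]\times[-3,3]$. Let $l_n$ be the affine function on $\R$ with $l_n(t_n)=1/F_n$ and $l_n(t_{n+1})=1/F_{n+1}$, and set
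$$\kappa_n:=\frac{2^{n+3}}{|F_{n+1}|},\qquad b_n(y):=\kappa_ny_2+l_n(y_1).$$
We have $l_n(r_n)=0$, and $|l_n|\le\kappa_n/2$ on $[0,1]$. In particular $b_n(j_n)=0$, the number $b_n(j_{n+1})$ has the sign of $F_{n+1}$, and
\begin{equation}\label{eq:sign}
|b_n|=\sigma b_n\quad\mbox{on }R\cap\{\sigma y_2\ge1/2\}.
\end{equation}
For $n\ge1$, choose $I_n=[t_n-\gamma_n,t_n+\gamma_n]\subset(r_{n-1},r_n)$ with $\gamma_n>0$, and then $\Lambda_n$ such that $|b_n-b_{n-1}|<\Lambda_n\gamma_n$ on $R$. Define
$$a_n(y):=\sum_{i=1}^n\Lambda_i(y_1-t_i),\quad u_{n,\sigma}:=a_n+\sigma b_n,\quad U_n:=a_n+|b_n|,\quad\psi_N:=\max_{0\le n\le N}U_n.$$
On $R$, we have $U_n<U_{n-1}$ when $y_1$ is to the left of $I_n$, and $U_n>U_{n-1}$ when it is to the right. Consequently, on $R$ and for $N\ge n\ge1$,
\begin{equation}\label{eq:psi}
\psi_N=\begin{cases}\max(U_{n-1},U_n)&\mbox{if }y_1\in I_n,\\ U_n&\mbox{if }y_1\mbox{ is between }I_n\mbox{ and }I_{n+1},\\ U_N&\mbox{if }y_1\mbox{ is to the right of }I_N.\end{cases}
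\end{equation}

The affine function $u_{n,\sigma}-u_{n-1,\sigma}$ vanishes at $o_n$. It also vanishes at a point $q_{n,\sigma}$ of height $2\sigma$ whose abscissa is interior to $I_n$. Let $p_{n,\sigma}$ be the midpoint of these two points, and $e_{n,\sigma}:=2\delta_{p_{n,\sigma}}-\delta_{q_{n,\sigma}}$. We use the measures \eqref{eq:z} for $n\ge1$, together with $z_0:=F_1(e_{1,1}-e_{1,-1})$. Then
\begin{equation}\label{eq:telescope}
z_0+\sum_{1\le n<N}\ \sum_{\sigma}z_{n,\sigma}=F_N(e_{N,1}-e_{N,-1}),
\end{equation}
so the whole family sums to zero. By \eqref{eq:sign} and \eqref{eq:psi}, $\psi_{n+1}=u_{n,\sigma}$ at the five atoms of $z_{n,\sigma}$.

Set $\rho_0:=|z_0|$ and $\rho_{n,\sigma}:=4^{-n}|z_{n,\sigma}|$. Then $x_k$ is the common barycenter of $z_k^+$ and $z_k^-$. So $x_0$ has height $0$, and $x_{n,\sigma}$ lies on the open segment $(p_{n,\sigma},p_{n+1,\sigma})$. The points $x_k$ are thus distinct and isolated. Choose Lipschitz functions $\chi_k:\R^2\to[0,1]$ with disjoint supports and with $\chi_k(x_k)=1$.

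\step{2} We define the cost and spread the atoms. For $0<\eta_n\le2^{-n}$, let
$$c_0:=\min\big(\psi_1,\max_R\psi_1\big),\qquad c_{n,\sigma}:=\min(\psi_{n+1}-u_{n,\sigma},\eta_n),\qquad c(x,y):=\sum_k\chi_k(x)c_k(y).$$
The term of index $(n,\sigma)$ takes values in $[0,\eta_n]$, and has a Lipschitz constant $L_n$ independent of $\eta_n$. Since $\omega(t)/t\to\infty$, we may take $\eta_n$ so small that $\min(L_nt,\eta_n)\le2^{-n}\omega(t)$ for all $t\ge0$. The term of index $0$ is non-negative, bounded and Lipschitz. Hence $c$ is non-negative and bounded, and a positive multiple of $c$ has modulus $\omega$.

We now replace each Dirac mass at $p_{n,\sigma}$, $q_{n,\sigma}$ or $j_n$, $n\ge1$, by the uniform law on a disc centered at that point, and we keep the same notation. We take the discs disjoint, contained in $R$, and so small that:
\begin{itemize}
\item the discs at $p_{n,\sigma}$ and $q_{n,\sigma}$ lie in $\{y_1\in I_n,\ \sigma y_2\ge1/2\}$;
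\item on the disc at $j_n$, the abscissa is between $I_n$ and $I_{n+1}$, we have $|y_2|\le1/2$, and $b_{n-1}$ has the sign of $F_n$;
\item $\psi_{n+1}-u_{n,\sigma}\le\eta_n$ on the five discs of $z_{n,\sigma}$.
\end{itemize}
This changes neither the points $x_k$ nor \eqref{eq:telescope}. The measures $\P^0,\P^1$ of \eqref{eq:Ptheta} are equivalent, and $\nu\ll\Leb$. By \eqref{eq:psi}, for $N\ge1$,
\begin{equation}\label{eq:contact}
c_0=\psi_N\ \mbox{ on }\supp\,z_0,\qquad c_{n,\sigma}=\psi_N-u_{n,\sigma}\ \mbox{ on }\supp\,z_{n,\sigma},\quad1\le n<N.
\end{equation}

\step{3} We compare the two costs. On the support of $e_{N,\sigma}$, we have $0\le\psi_N-u_{N,\sigma}\le\eta_N$. By \eqref{eq:diff}, \eqref{eq:contact} and \eqref{eq:telescope},
$$\P^1[c]-\P^0[c]=\lim_{N\to\infty}F_N(e_{N,1}-e_{N,-1})[\psi_N]=\lim_{N\to\infty}2F_N\,b_N(o_N)=2.$$
So $\P^0$ is not optimal.

\step{4} We prove that $\P^1$ is optimal. For $N\ge1$, let
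$$\zeta_N(x_0,\cdot):=\psi_N,\qquad\zeta_N(x_{n,\sigma},\cdot):=\psi_N-u_{\min(n,N),\sigma}.$$
This function is non-negative and involves finitely many affine functions, so it has the same integral under all elements of $\Mc(\mu,\nu)$. Moreover, $c(x_k,\cdot)\le\zeta_N(x_k,\cdot)+2^{-N}$ for all $k$. Using \eqref{eq:contact} and $c\ge0$, we obtain
$$\Sbf_{\mu,\nu}(c)\le\P^1[c]+\sum_{n\ge N}\sum_\sigma\big(z_{n,\sigma}^++4^{-n}|z_{n,\sigma}|\big)[\psi_N-u_{N,\sigma}]+O(2^{-N}).$$
The terms with $n=N$ are $O(\eta_N)$. For $n>N$, the integrand equals $|b_N|-\sigma b_N$ by \eqref{eq:psi}. By \eqref{eq:sign}, it vanishes on all discs of $z_{n,\sigma}$ except possibly the disc at $j_n$, where it is at most $2\kappa_N$. The terms with $n\ge N+2$ therefore sum to $O(\kappa_N|F_{N+2}|)=O(2^{-N})$.

Consider finally the disc at $j_{N+1}$. If $\sigma$ is the sign of $F_{N+1}$, the integrand vanishes there. For the other sign, $z_{N+1,\sigma}$ is negative on this disc by \eqref{eq:z}. Only $4^{-N-1}|z_{N+1,\sigma}|$ then contributes, and the term is $O(4^{-N}\kappa_N|F_{N+1}|)=O(2^{-N})$. Letting $N\to\infty$ gives $\Sbf_{\mu,\nu}(c)\le\P^1[c]$.
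\ep

\end{document}
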